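# Recovering Keys from the Size of a Poisoned Learned Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato, Aumüller, and Matsui showed that an attacker who knows the legitimate keys can greatly inflate the PGM-index. We show that this sensitivity also reveals the keys. Our attacker repeatedly inserts and withdraws its own keys and sees only the size of the rebuilt index.

For the PGM-index with error parameter $\varepsilon$, we recover exactly any $n$ keys in $[U]$ whose gaps exceed a constant times $\varepsilon^2$. This takes $O(\varepsilon n\log(U/n))$ observations of the segment count and $18\varepsilon+15$ poison keys at a time.

Our main theorem covers every publicly known, possibly randomized index builder that keeps no secret state. Divide the key space into $R\ge\max(n^{4.5},\varepsilon)$ equal cells and let $N=\Theta(\varepsilon R)$. Suppose that the index of $N$ uniform keys has at most $cN/\varepsilon$ segments, or at most $cN/\varepsilon$ bits, with probability at least $1/2$, where $c$ is a small constant. Then an attacker can list $O(n^2\log R)$ cells that contain each of $n$ independent uniform keys with probability $0.99$. It needs $\mathrm{poly}(N)$ non-adaptive one-bit observations, each with fewer than $N$ poison keys. With larger exponents, this extends to unknown and dependent key distributions with bounded joint densities.

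The threshold is tight up to a constant, since B-tree-style grouping gives $O(N/\varepsilon)$ segments whatever the keys are. The assumption that the builder keeps no secret is also necessary.

## 1 Introduction

Learned indexes [1] save space by adapting to their keys. A B-tree-style index that locates each of $N$ keys within $\varepsilon$ positions has $\Theta(N/\varepsilon)$ entries. The PGM-index [2] stores an optimal piecewise linear approximation (PLA), which needs only about $N/\varepsilon^2$ segments on random keys [3].

Sato, Aumüller, and Matsui [4] showed that poisoning can remove much of this saving. They leave two directions open: attacks by an adversary who does not know the keys, and index designs that withstand poisoning. Both directions depend on a question that their performance analysis does not address. The damage done by a poison set depends on the legitimate keys, so what does an attacker learn by measuring the damage?

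In this paper, we prove that it learns where individual keys are. For well-separated keys, the segment count of the PGM-index reveals the whole key set, so the attacker can acquire the white-box knowledge assumed in [4]. For random keys and a polynomial poison budget, we prove leakage for *every* stateless design that beats the B-tree bound by a large enough constant factor. This includes designs that change the model class, randomize the construction, pad the size, or detect poisoning and fall back to a B-tree.

The general statement faces three obstacles. First, the builder is arbitrary, so its size need not approximate any particular statistic. Second, the attacker knows none of the keys, and the builder may use some keys to mask others. Finally, the builder can spread its transition from small to large over $\Theta(N)$ insertions, which makes the useful signal from one key as weak as $1/N$.

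We overcome these obstacles by weighting the event "the index is small" with an exponential of a random linear statistic of the keys. A counting argument shows that the weighted quantity is essentially bounded. Greedy poisoning therefore reaches states in which one more key barely changes it. In such a state, the builder's response to a key must cancel the weight, so the builder reports the statistic that the attacker chose.

**Contributions.**

- We recover every key set with gaps above $10(2\varepsilon+1)(4\varepsilon+3)$ from the optimal segment count, using $O(\varepsilon)$ poison keys at a time (Section 3).
- We give a polynomial-time attack on every compact stateless index of smooth random keys. It lists $\mathrm{poly}(n)\log R$ of the $R$ cells and captures each key with probability $1-\delta$. Its budget is $\Theta(\varepsilon R)$, where $R$ is a sufficiently large polynomial in $n$ (Section 4).
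- We observe that a standard mechanism with a persistent secret stops all such attacks when duplicates are kept and $\varepsilon$ is at least polylogarithmic in $U$ (Section 5).

## 2 Preliminaries

### 2.1 PLAs and General Indexes

Let $[U]=\{1,\dots,U\}$, and let $\varepsilon\ge1$ be an integer. Intervals of keys consist of integers. For a multiset $\mathcal X$, let $\mathrm{rank}_{\mathcal X}(x)$ count the keys that are at most $x$.

Sort $\mathcal X$ and assign rank $i$ to its $i$-th key. A *segment* is a group of consecutive keys whose ranks one line predicts within $\varepsilon$. As in [4], $m_{\rm opt}(\mathcal X,\varepsilon)$ is the least number of segments that partition $\mathcal X$. The *greedy PLA* attains this number by making each segment maximal from left to right [2].

We use the **three-point criterion**, which follows from Helly's theorem in the plane of line parameters. Consecutive distinct keys form a segment if and only if, among any three of their key-rank points, the middle one lies within vertical distance $2\varepsilon$ of the chord through the other two.

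To cover other models, we call a bit string an *$\varepsilon$-index* of $\mathcal X$ if a fixed decoder computes from it, for every $x\in[U]$, a value within $\varepsilon$ of $\mathrm{rank}_{\mathcal X}(x)$.

### 2.2 Threat Model

The server holds $n$ legitimate keys $\mathcal K$, which the attacker cannot read. In one *observation*, the attacker inserts poison keys $\mathcal P$, the index is rebuilt, and the attacker sees its size. The attacker then withdraws $\mathcal P$. It knows the construction algorithm and its parameters. Unlike in [4], poison keys may fall outside the legitimate key range, which the attacker does not know.

## 3 Exact Recovery from the Segment Count

### 3.1 Problem Setting

In this section keys are distinct, and an observation returns $m_{\rm opt}(\mathcal K\cup\mathcal P,\varepsilon)$. A poison key that equals a legitimate key is silently dropped. Set
$$q=2\varepsilon+1,\qquad h=4\varepsilon+3,\qquad G=10qh .$$

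> **Theorem 1.** Let $\mathcal K=\{k_1<\dots<k_n\}\subseteq[U]$ satisfy $k_i-k_{i-1}>G$ for all $i$, where $k_0=0$. A deterministic attacker who knows only $U$ and $\varepsilon$ recovers $\mathcal K$ with $O(\varepsilon n\log(U/n))$ observations. Each uses $18\varepsilon+15$ poison keys from $[U+8h]$.

After this recovery, any white-box attack can be run unchanged.

### 3.2 The Structure of an Emptiness Test

We first need a way to force a segment boundary. A *wall* is a run of $2h$ consecutive integer keys at distance at least $h$ from every other key.

> **Lemma 1.** For every wall $W$, the greedy PLA has a segment that lies inside $W$ and ends at $\max W$. If some key precedes $W$, this segment directly follows the one containing the last such key.

*Proof.* Take the $h$ keys at either end of $W$ and the neighboring key on that side, at distance $d\ge h$. The endpoint of $W$ deviates from the chord across these $h+1$ points by
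$$\frac{(h-1)(d-1)}{h-1+d}\ge\frac{(h-1)^2}{2h-1}>2\varepsilon .$$
So no segment contains all of them. The segment entering $W$ therefore takes fewer than $h$ of its keys. The next segment takes all the remaining ones, since they are collinear, and cannot take the key after $W$. ∎

Suppose we know that $(p,u]$ contains no legitimate key, where $p\ge0$ and $\ell:=u-p\ge G$. Let $z$ be the first legitimate key after $u$, with $z=\infty$ if there is none. Call $b$ *admissible* if $u<b\le u+\ell/(2q)$. For such $b$, put $g=u-2\varepsilon$ and $a=g-q(b-g)$. For $\sigma\in\{0,1\}$, define
$$\mathcal P_\sigma=[a-3h,\,a-h-1]\ \cup\ \{a-\sigma\}\ \cup\ [g,u]\ \cup\ \{b\}\ \cup\ [b+h,\,b+3h-1].$$
Both sets have $4h+q+2=18\varepsilon+15$ keys, and they differ by moving one key one step. The *test at $b$* is positive if they give different segment counts.

> **Lemma 2.** If $z<b$, the test is negative. If $\mathcal K\cap(u,b+4h)\subseteq\{b\}$, the test is positive.

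*Proof.* We have $u-a\le q^2+\ell/2$ and $q^2+4h\le\ell/2$, so $a-4h\ge p$. The first run of $\mathcal P_\sigma$ is thus a wall. By Lemma 1, the two greedy PLAs agree through this wall, and each starts a segment at $a-\sigma$.

Let $z'=\min(z,b)$ be the key following $u$. Put $L=g-(a-\sigma)$ and $D=z'-g$, so that $D\le L$. Give $a-\sigma$ rank $0$, the run $[g,u]$ ranks $1,\dots,q$, and $z'$ rank $q+1$.

A triple can violate the criterion only if its middle rank differs from an outer rank by at least $q$. The only such triples are $(0,q,q+1)$ and $(0,1,q+1)$, so the segment always reaches $u$. For the first triple, the chord at $u$ has height in $[(q+1)/2,\,q+1]$, and there is no violation. The second is a violation exactly when
$$\frac{(q+1)L}{L+D}-1>q-1,$$
that is, when $L>qD$. Since $L=q(b-g)+\sigma$, the segment takes $z'$ if and only if $\sigma=0$ and $z'=b$.

If $z<b$, both segments end at $u$. The remaining keys are identical, so the counts agree.

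If $\mathcal K\cap(u,b+4h)\subseteq\{b\}$, the last run of $\mathcal P_\sigma$ is a wall preceded by $b$. By Lemma 1, the keys from $a-\sigma$ through this wall use two segments for $\sigma=0$ and three for $\sigma=1$. The PLAs agree after the wall. ∎

### 3.3 Recovering the Keys

*Proof of Theorem 1.* Given $p=k_{i-1}$, we find its successor $z$. Start with $u=p+G$.

While $u<U$, test $b=\min(u+\lfloor\ell/(2q)\rfloor,\,U+1)$, and set $u=b-1$ if the test is positive. By Lemma 2, $(p,u]$ remains empty. Each positive test either reaches $u=U$ or multiplies $\ell$ by at least $1+1/(4q)$. If $u\ge U$, there is no successor.

At the first negative test, at $b^*$, we know that $u<z<b^*+4h$. Now bisect $(u,b^*]$, setting $u=b-1$ after a positive test and $b^*=b$ after a negative one. This preserves both inequalities, and all tested points remain admissible.

Stop when $b^*-u\le2$, and test every $b\in(u,u+5h]$. These points are admissible and include $z$. The test is positive at $z$ by the gap assumption and negative beyond $z$. Hence the largest positive point is $z$.

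This takes $O(\varepsilon\log(z-p))$ tests. Summing over the gaps, including the final one up to $U$, and using concavity of the logarithm gives the bound. ∎

**Optimality.** One insertion changes $m_{\rm opt}$ by at most two. A deterministic attacker making $T$ observations with $O(\varepsilon)$ poison keys therefore has at most $n\cdot O(\varepsilon)^T$ transcripts. For $U\ge2nG$, at least $(U/2n)^n$ key sets satisfy the gap assumption. For fixed $\varepsilon$, the number of observations in Theorem 1 is thus optimal up to a constant factor.

## 4 Leakage from Every Compact Stateless Index

### 4.1 Problem Setting

The attacker now sees only one bit, such as whether the index fits a memory budget. We allow duplicate keys and write $\uplus$ for multiset addition.

> **Definition 1 (Compact Verdict).** A *verdict* $V$ is a publicly known algorithm that accepts or rejects multisets of $N$ keys, using fresh randomness on each run. Let $F(\mathcal X)$ be its acceptance probability. It is *$(c,\varepsilon)$-compact* if one of the following holds.
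>
> (a) Every $\mathcal X$ with $F(\mathcal X)>1/N$ has $m_{\rm opt}(\mathcal X,\varepsilon)\le cN/\varepsilon$.
>
> (b) For one fixed decoder, every such $\mathcal X$ has an $\varepsilon$-index of at most $cN/\varepsilon$ bits.

For any PLA builder, "at most $cN/\varepsilon$ segments were used" is a compact verdict. For a model of $cN/\varepsilon$ bits, so is "the rank error is at most $\varepsilon$ everywhere." So is the output of any stateless poisoning detector that rejects all inputs needing more than $cN/\varepsilon$ segments.

Fix a reference distribution $Q$ on $[U]$ that the attacker can sample, such as the uniform distribution. Fix a known partition of $[U]$ into $R$ intervals, called *cells*, each of $Q$-mass at most $2/R$. Let $j(x)$ be the cell of $x$.

> **Definition 2 (Smooth Keys).** A random tuple $\mathcal K=(x_1,\dots,x_n)$, not necessarily sorted, is *$\rho$-smooth* if any $k$ of its coordinates have joint density at most $\rho^k$ with respect to $Q^k$, for every $k$.

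Independent keys with densities at most $\rho$ are $\rho$-smooth. We treat two cases together. If $\mathcal K\sim Q^n$, set $\mu=\sqrt n$ and $\rho=1$. For a general $\rho$-smooth $\mathcal K$, whose distribution the attacker need not know, set $\mu=n$.

> **Theorem 2.** For all $\delta\in(0,1)$ and $\rho\ge1$, there are constants $c=\Omega((\delta/\rho)^4)$, $C_1$, $C_2$, and $n_0$ with the following property. Let $n\ge n_0$, $R\ge\max(\mu^9,\varepsilon)$, and $N=C_1\varepsilon R$. Let $V$ be a $(c,\varepsilon)$-compact verdict that accepts a sample from $Q^N$ with probability at least $1/2$, and let $\mathcal K$ be $\rho$-smooth.
>
> An attacker who knows these parameters makes $\mathrm{poly}(N)$ non-adaptive observations of $V(\mathcal K\uplus\mathcal P)$, each with $|\mathcal P|=N-n$. It outputs a list $\Lambda$ of at most $C_2\,\mu^4\log R$ cells such that
> $$\Pr[\,j(x_i)\in\Lambda\,]\ge1-\delta\qquad\text{for every }i\in[n].$$
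> It runs in time $\mathrm{poly}(N,\log U)$, counting local runs of $V$ and samples from $Q$ as single steps.

Raising the resolution $R$ costs only a logarithmic factor in list size. In particular, a fresh key of density at most $\rho$ falls in a listed cell with probability at most $2\rho|\Lambda|/R$. Since $\mu^4\le R^{4/9}$, we obtain the following.

> **Corollary 1.** Under the assumptions of Theorem 2, the attacker obtains a membership test. It accepts each legitimate key with probability at least $1-\delta$, and an independent key of density at most $\rho$ with probability $O(R^{-1/2})$.

**Tightness of the threshold.** Any $2\varepsilon+1$ consecutive keys form a segment. The verdict that always accepts is therefore $(1,\varepsilon)$-compact, and it reveals nothing.

**Duplicate-free indexes.** Let $Q$ be uniform and let $U$ be at least a sufficiently large polynomial in $N$. With probability $1-o(1)$, no input to $V$ during the attack contains a repeated key. The theorem therefore also covers indexes that forbid duplicates.

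Below, $\delta$ and $\rho$ are fixed, and asymptotic notation refers to $n\to\infty$. We set
$$\kappa=\lceil384\rho/\delta\rceil,\qquad N=40\kappa\varepsilon R,\qquad s=\kappa/N,\qquad \eta=\delta/(256\rho^2),\qquad c=c_0\kappa^{-4},$$
where $c_0$ is a small absolute constant.

### 4.2 The Structure of Compact Verdicts

Draw uniform signs $v\in\{-1,1\}^R$. Write $v(x)=v_{j(x)}$ and $v(\mathcal X)=\sum_{x\in\mathcal X}v(x)$. For a multiset $Y$ of at most $N$ keys, define the potential
$$\Psi(Y)=\mathbb E_{Z\sim Q^{N-|Y|}}\big[F(Y\uplus Z)\,e^{s\,v(Y\uplus Z)}\big].$$
Trivially $0\le\Psi\le e^\kappa$. Compactness gives a bound that does not grow with $\kappa$.

> **Lemma 3.** Choose $N$ keys $\mathcal X$ from a pool of $2N$ independent samples from $Q$, in any way that may depend on $v$. For large $n$, we have $\mathbb E\,\Psi(\mathcal X)\le3$.

*Proof sketch.* A small index determines the cell counts approximately. There are too few small indexes for any of them to correlate with $v$, so accepted inputs satisfy $v(\mathcal X)\le N/\kappa$ with high probability. Appendix A.1 gives the full proof.

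The attacker now tries to increase $\Psi$, using only its local copy of $V$.

> **Algorithm 1: Sampling a poison state**
>
> 1. Draw $v$ uniformly and $t$ uniformly from $\{0,\dots,N/2-1\}$. Set $Y=\emptyset$.
> 2. Repeat $t$ times: draw $x,x'\sim Q$; estimate $\Psi(Y\uplus x)$ and $\Psi(Y\uplus x')$, each with expected absolute error at most $1/(4N)$; add the key with the larger estimate to $Y$.
> 3. Return $\omega=(v,Y)$.

Each estimate takes $O(N^2)$ runs of $V$. For a state $\omega$, put $f_0=\Psi(Y)$ and $f_1(x)=\Psi(Y\uplus x)-\Psi(Y)$.

> **Lemma 4.** $\mathbb E_\omega f_0\ge1/4$ and $\mathbb E_\omega\mathbb E_{x\sim Q}|f_1(x)|\le12/N$.

*Proof.* Run step 2 for $N/2$ rounds, producing $Y_0,\dots,Y_{N/2}$. Let $d_t$ be the expectation of $|f_1(x)|$ at $Y_t$. Jensen's inequality over $v$ gives $\mathbb E\Psi(Y_0)\ge1/2$.

Since $\mathbb E_xf_1(x)=0$,
$$\mathbb E_{x,x'}\max(f_1(x),f_1(x'))=\tfrac12\mathbb E_{x,x'}|f_1(x)-f_1(x')|\ge\tfrac12\mathbb E_x|f_1(x)|.$$
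Estimation loses at most $1/(2N)$ per round in expectation. Hence
$$\mathbb E\Psi(Y_{t+1})\ge\mathbb E\Psi(Y_t)+d_t/2-1/(2N).$$
It follows that $\mathbb E\Psi(Y_t)\ge1/4$ for every $t$.

The set $Y_{N/2}$ and its random completion come from at most $2N$ samples. Lemma 3 therefore gives $\sum_td_t/2\le3-\frac12+\frac14\le3$. Averaging over the $N/2$ values of $t$ completes the proof. ∎

For a tuple $A$ of at most $n+1$ keys, define
$$M_\omega(A)=\mathbb E_{Z\sim Q^{N-|Y|-|A|}}\big[F(A\uplus Y\uplus Z)\,e^{s\,v(Y\uplus Z)}\big]=e^{-s\,v(A)}\,\Psi(Y\uplus A).\tag{1}$$
The middle expression shows that the attacker can estimate $M_\omega(\mathcal K)$ without knowing $\mathcal K$. In the last expression, each key changes the exponent by $\pm\kappa/N$, whereas its first-order effect on $\Psi$ averages at most $12/N$ in magnitude. We extract this signal with the *score vector*
$$S_j(A)=\tfrac1s\,\mathbb E_\omega\big[v_j\,(M_\omega(\emptyset)-M_\omega(A))\big],\qquad j\in[R].$$

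In the next lemma, $x,y\sim Q$ are independent of each other and of $\mathcal K$. Sums over a tuple range over its positions.

> **Lemma 5.** There are vectors $\alpha(x),\gamma(x,y)\in\mathbb R^R$, with $\gamma$ symmetric and $\mathbb E_y\gamma(x,y)=0$, that satisfy the following.
>
> (i) For each $A\in\{\mathcal K,(\mathcal K,y),(y)\}$,
> $$S(A)=\sum_{a\in A}\alpha(a)+\sum_{\{a,a'\}\subseteq A}\gamma(a,a')+r(A),\qquad \mathbb E\|r(A)\|_\infty^2=O(\mu^6/N).$$
>
> (ii) $\mathbb E\|\alpha(x)\|_2=O(\sqrt{\log R})$ and $\mathbb E\|\gamma(x,y)\|_2^2=O(1)$.
>
> (iii) $\Pr[\alpha_{j(x)}(x)<1/8]\le96/\kappa$.
>
> (iv) $\mathbb E\|\sum_{i<i'}\gamma(x_i,x_{i'})\|_2^2=O(\mu^4)$ and $\mathbb E\|\sum_i\gamma(x_i,y)\|_2^2=O(\mu^2)$.

*Proof sketch.* At least $N/2$ positions lie outside $Y$. By symmetry, an interaction among $k$ of them has size about $N^{-k/2}$, so only single keys and pairs matter in (1). Part (iii) comes from Lemma 4. Appendix A.2 gives the full proof.

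### 4.3 The Attack

By Lemma 5, most keys raise the score of their own cell, and few cells have large scores. However, the pair terms could cancel a key's contribution. In that case the key also interacts with a fresh poison key, which we detect with a second statistic:
$$T_j=\Big(\mathbb E_{y\sim Q}\big[(S_j(\mathcal K,y)-S_j(\mathcal K)-S_j(y))^2\big]\Big)^{1/2}.$$

> **Algorithm 2: List recovery**
>
> 1. Estimate every $S_j(\mathcal K)$ and $T_j$ within $1/N$.
> 2. List cell $j$ if its estimates satisfy $|\hat S_j|\ge1/16$ or $\hat T_j\ge\eta/\mu$.
> 3. Return the list if it has at most $C_2\mu^4\log R$ cells, and the empty list otherwise.

*Proof of Theorem 2.* The proof has three steps.

**1. Estimation.** By (1), every score is the mean of a random variable of magnitude $O(N)$. Terms involving $\mathcal K$ are sampled by submitting $Y\uplus Z$ or $Y\uplus Z\uplus y$ as the poison set. The other terms are sampled locally. By Hoeffding's inequality, $\mathrm{poly}(N)$ samples of $y$, $\omega$, and $Z$ achieve the required accuracy with probability $1-o(1)$. No poison set depends on an earlier observation.

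Write $\|\cdot\|_Q$ for the norm of $L^2(Q)$, and put
$$S^\circ=\sum_i\alpha(x_i)+\sum_{i<i'}\gamma(x_i,x_{i'}),\qquad T_j^\circ=\Big\|\sum_i\gamma_j(x_i,\cdot)\Big\|_Q .$$
Since $N\ge\mu^9$, we have $\mu^3/\sqrt N=o(1/\mu)$. By Lemma 5(i) and Markov's inequality, with probability $1-o(1)$ all estimates are within $o(1/\mu)$ of $S^\circ_j$ and $T^\circ_j$.

**2. The list is short.** Since $n\le\mu^2$, parts (ii) and (iv) give
$$\mathbb E\|S^\circ\|_2=O(\mu^2\sqrt{\log R}),\qquad \mathbb E\|T^\circ\|_2^2=O(\mu^2).$$
On the event from step 1, a listed cell has $|S_j^\circ|\ge1/32$ or $T_j^\circ\ge\eta/(2\mu)$. The number of such cells is at most
$$32^2\|S^\circ\|_2^2+(2\mu/\eta)^2\|T^\circ\|_2^2 .$$
For large $C_2$, Markov's inequality shows that this exceeds $C_2\mu^4\log R$ with probability at most $\delta/4$.

**3. Each key is listed.** Consider $x_1$, as the other keys are handled identically, and let $j=j(x_1)$.

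We first discard the terms that do not involve $x_1$. For a fixed vector $w$ and $x\sim Q$, we have $\mathbb E|w_{j(x)}|\le\sqrt{2/R}\,\|w\|_2$. Combine this with (ii) and with smoothness applied to two or three keys. For distinct $i,i'\ne1$, we get
$$\mathbb E|\alpha_j(x_i)|=O\big(\sqrt{\log R/R}\big),\qquad \mathbb E|\gamma_j(x_i,x_{i'})|+\mathbb E\|\gamma_j(x_i,\cdot)\|_Q=O(R^{-1/2}).$$
Sum these bounds using $n\le\mu^2$ and $R\ge\mu^9$. With probability $1-o(1)$,
$$S_j^\circ\ge\alpha_j(x_1)+W-o(1),\qquad T_j^\circ\ge\varphi-o(1/\mu),$$
where $W=\sum_{i\ge2}\gamma_j(x_1,x_i)$ and $\varphi=\|\gamma_j(x_1,\cdot)\|_Q$.

If $\varphi>2\eta/\mu$, the second statistic lists $j$. Let $E$ be the event $\varphi\le2\eta/\mu$, which depends only on $x_1$. We claim that
$$\mathbb E\big[|W|\,\mathbf 1_E\big]\le2\rho^2\eta .$$
If $\mathcal K\sim Q^n$, then given $x_1$, the summands of $W$ are independent and centered, so $\mathbb E[|W|\mid x_1]\le\sqrt n\,\varphi=\mu\varphi$. In the general case, smoothness bounds the contribution of each summand by $\rho^2\cdot2\eta/n$. This proves the claim in both cases.

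Thus $\Pr[E\text{ and }|W|>1/32]\le64\rho^2\eta=\delta/4$. By (iii) and smoothness, $\Pr[\alpha_j(x_1)<1/8]\le96\rho/\kappa\le\delta/4$. If $E$ holds and neither of these events occurs, then $S_j^\circ\ge3/32-o(1)$, and the first statistic lists $j$.

The total failure probability is at most $3\delta/4+o(1)\le\delta$. ∎

## 5 A Persistent Secret Stops the Attack

Theorem 2 requires that the attacker can run the builder locally. The tree mechanism of [5, 6] shows that this requirement cannot be dropped. The following is a direct application of their idea.

> **Proposition 1.** Let $U$ be a power of two, let $\xi>0$, and put $L=1+\log_2U$ and $D=\lceil L^2\ln(2U^2)/\xi\rceil$. Suppose that $\varepsilon\ge2D+2$ and that duplicates are kept. There is a builder with a persistent secret of $O(U)$ numbers such that:
>
> (a) With probability at least $1-1/U$, for all $\mathcal X$ it outputs a piecewise linear function within $\varepsilon$ of $\mathrm{rank}_{\mathcal X}$ that has at most $2m_{\rm opt}(\mathcal X,\varepsilon-2D-1)+1$ pieces.
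>
> (b) Any number of adaptive observations of the entire output are jointly $\xi$-differentially private with respect to adding or removing a legitimate key.

*Proof.* The secret is one Laplace variable of scale $L/\xi$ for each dyadic interval. Let $\nu(x)$ be their sum over the dyadic decomposition of $[1,x]$. The builder outputs a function with the fewest pieces that is within $\varepsilon-D$ of $\mathrm{rank}_{\mathcal X}+\nu$ on $[U]$.

A union bound gives $|\nu|\le D$ everywhere with probability at least $1-1/U$. A PLA with $m$ segments and error $\varepsilon'$ yields at most $2m+1$ pieces with error $\varepsilon'+1$ on all of $[U]$, as in step 1 of Appendix A.1. Taking $\varepsilon'=\varepsilon-2D-1$ proves (a).

One key changes $L$ dyadic counts by one, so $\mathrm{rank}_{\mathcal K}+\nu$ is $\xi$-differentially private. Every output is computed from this function and $\mathrm{rank}_{\mathcal P}$, which proves (b). ∎

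For $\mathcal K\sim Q^n$, part (b) implies that a list of at most $\ell$ cells captures $x_1$ with probability at most $2e^\xi\ell/R$. The proposition only marks the boundary of Theorem 2. It does not count the secret as index space, and it makes no claim about construction time.

## 6 Related Work

### 6.1 Attacks on Learned Indexes

Poisoning attacks [4, 7] and algorithmic complexity attacks [8] target performance. The closest work on confidentiality is by Schuster et al. [9]. They show experimentally that PGM-index query times reveal information about the distribution of other users' keys, and they argue that leakage is inherent in shared learned components. Our results concern individual keys, and Theorem 2 makes their argument a theorem for stateless indexes under repeated poisoning. Differentially private indexes based on noisy counts are studied in [10].

### 6.2 Side Channels and Tracing

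Chosen inputs and output lengths reveal secrets in specific compression schemes [11, 12]. In machine learning, poisoning amplifies leakage [13], and data filters create side channels [14]. These attacks exploit particular mechanisms, whereas Theorem 2 assumes only a size bound and the absence of a secret.

Tracing attacks [15] identify members by correlating them with accurately released statistics. Our scores use the same idea, but a verdict promises no accurate statistic. Lemmas 3 and 4 force it to supply one. Greedily biasing a conditional expectation comes from tampering attacks [16]. Lemma 5 uses the Hoeffding decomposition and the standard argument for the level-1 inequality [17].

## 7 Discussion

**Designing robust learned indexes.** A defense against the inflation found in [4] should also be evaluated for leakage. A stateless detector that reliably passes benign data and stops inflated inputs is itself a compact verdict. To escape Theorem 2, a compact design must hold a secret, hide its verdict, or limit the attacker's insertions and rebuilds.

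**Limits of the results.** Both attacks need repeated rebuilds and the ability to withdraw poison keys, and we have not evaluated them experimentally. Theorem 1 needs the exact bottom-level segment count. Theorem 2 uses far more poison keys than legitimate keys, so it is an impossibility result rather than a practical exploit. Its list may contain false cells. We leave open whether the list can be reduced to $O(n)$ cells for every compact verdict, and whether a budget near $\varepsilon n$ suffices.

## 8 Conclusion

The sensitivity that makes a learned index poisonable also discloses its contents. The optimal segment count reveals well-separated keys exactly. With a polynomial budget, every stateless index that is sufficiently smaller than the B-tree bound reveals a short list of cells containing almost all smooth random keys.

## References

1. T. Kraska, A. Beutel, E. H. Chi, J. Dean, N. Polyzotis. The case for learned index structures. SIGMOD 2018.
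2. P. Ferragina, G. Vinciguerra. The PGM-index: a fully-dynamic compressed learned index with provable worst-case bounds. PVLDB 13(8), 2020.
3. P. Ferragina, F. Lillo, G. Vinciguerra. Why are learned indexes so effective? ICML 2020.
4. A. Sato, M. Aumüller, Y. Matsui. Poisoning attacks on the PGM-index. arXiv:2609.02328, 2026.
5. C. Dwork, M. Naor, T. Pitassi, G. N. Rothblum. Differential privacy under continual observation. STOC 2010.
6. T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC 14(3), 2011.
7. E. M. Kornaropoulos, S. Ren, R. Tamassia. The price of tailoring the index to your data: poisoning attacks on learned index structures. SIGMOD 2022.
8. R. Yang, E. M. Kornaropoulos, Y. Cheng. Algorithmic complexity attacks on dynamic learned indexes. PVLDB 17(4), 2023.
9. R. Schuster, J. P. Zhou, T. Eisenhofer, P. Grubbs, N. Papernot. Learned-database systems security. TMLR 2025; arXiv:2212.10318.
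10. W. Sheng et al. PrivDex: workload-aware private indexing system for secure outsourced databases. arXiv:2410.21164.
11. J. Kelsey. Compression and information leakage of plaintext. FSE 2002.
12. M. Hogan, Y. Michalevsky, S. Eskandarian. DBREACH: stealing from databases using compression side channels. IEEE S&P 2023.
13. F. Tramèr et al. Truth serum: poisoning machine learning models to reveal their secrets. CCS 2022.
14. E. Debenedetti et al. Privacy side channels in machine learning systems. USENIX Security 2024.
15. C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
16. S. Mahloujifar, M. Mahmoody. Can adversarially robust learning leverage computational hardness? ALT 2019.
17. R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

## Appendix A: Proofs

### A.1 Proof of Lemma 3

Call $\mathcal X$ *accepted* if $F(\mathcal X)>1/N$, and let $\mathrm{cnt}(\mathcal X)\in\mathbb Z^R$ be its vector of cell counts.

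**1. Few count vectors are accepted.** We construct a set $\mathcal H\subset\mathbb R^R$ such that the count vector of every accepted input is coordinatewise within $10\varepsilon$ of a member of $\mathcal H$.

Let $b_0=0$, let $b_j$ be the right end of cell $j$, and put $r_j=\mathrm{rank}_{\mathcal X}(b_j)$. It suffices to describe every $r_j$ within $5\varepsilon$. In case (b) of Definition 1, the index is such a description, and there are at most $2^{cN/\varepsilon+1}$ indexes.

In case (a), take a PLA with $m\le cN/\varepsilon$ segments. Suppose the keys of ranks $r_j$ and $r_j+1$ lie in one segment. Then $b_j$ lies between them, so the segment's line at $b_j$ is within $\varepsilon+1\le2\varepsilon$ of $r_j$. Otherwise $r_j$ is zero or the last rank of a segment. Hence $\{0,\dots,R\}$ splits into at most $2m+1$ consecutive groups, and on each group $r_j$ is within $2\varepsilon$ of an affine function of $b_j$.

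Record the groups. Also record $r_j$ at both ends of each group, rounded down to a multiple of $\varepsilon$. Interpolating these values gives a line within $3\varepsilon$ of the affine function throughout the group, and thus within $5\varepsilon$ of $r_j$.

The record consists of two nondecreasing sequences in $\{0,\dots,N/\varepsilon\}$, each of length at most $k=\lfloor4cN/\varepsilon\rfloor+2$. There are at most $\binom{N/\varepsilon+k+1}{k}^2$ records. In both cases, therefore,
$$\ln|\mathcal H|\le C\big(c\ln(1/c)\,N/\varepsilon+\ln N\big)$$
for an absolute constant $C$. Recall that $N/\varepsilon=40\kappa R$, $c=c_0\kappa^{-4}$, and $\varepsilon\le R$. For small $c_0$ and large $n$, this gives
$$\ln|\mathcal H|\le R/(1024\kappa^2).\tag{2}$$

**2. Few keys overflow their cells.** Put $B=8N/R$. Let $m_j$ be the number of pool keys in cell $j$, so that $\mathbb Em_j\le B/2$. Then
$$(m_j-B)_+\le(m_j-\mathbb Em_j)^2/(2B).$$
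The variances sum to at most $2N$, so the overflow $\Delta=\sum_j(m_j-B)_+$ has mean at most $R/8\le N/(320\kappa)$. Changing one sample changes $\Delta$ by at most one. By the bounded differences inequality, $\Delta\le N/(4\kappa)$ with probability $1-o(1)$.

Clip every coordinate of every member of $\mathcal H$ to $[0,B]$. On this event, every accepted $\mathcal X$ drawn from the pool has some $z\in\mathcal H$ with
$$\|\mathrm{cnt}(\mathcal X)-z\|_1\le10\varepsilon R+\Delta\le N/(2\kappa).$$

**3. No count vector correlates with $v$.** For each $z\in\mathcal H$, Hoeffding's inequality gives
$$\Pr_v\big[\langle v,z\rangle>N/(2\kappa)\big]\le\exp\Big(-\frac{N^2}{8\kappa^2RB^2}\Big)=e^{-R/(512\kappa^2)}.$$
By (2), with probability $1-o(1)$ this happens for no $z\in\mathcal H$.

On the events of steps 2 and 3, an accepted $\mathcal X$ has $v(\mathcal X)\le N/\kappa$, so $\Psi(\mathcal X)\le e$. Any other $\mathcal X$ has $\Psi(\mathcal X)\le e^\kappa/N\le e$. Since $\Psi\le e^\kappa$ always, $\mathbb E\Psi(\mathcal X)\le e+o(1)\le3$. ∎

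### A.2 Proof of Lemma 5

**1. Sums of centered kernels.** Let $w$ be a symmetric function of $k\ge1$ keys, with values in a Hilbert space and with $Q$-mean zero in each argument. Let $\|w\|$ be its $L^2(Q^k)$ norm. For each $A$ in part (i),
$$\Big(\mathbb E\Big\|\sum_{I\subseteq A,\ |I|=k}w(I)\Big\|^2\Big)^{1/2}\le\frac{(2\sqrt\rho\,\mu)^k}{\sqrt{k!}}\,\|w\|.\tag{3}$$
Indeed, if $\mathcal K\sim Q^n$, the summands are orthogonal, and the left side equals $\binom{|A|}{k}^{1/2}\|w\|$. In general, $A$ is $\rho$-smooth, and the triangle inequality gives the bound $\binom{|A|}{k}\rho^{k/2}\|w\|$. Both imply (3), since $|A|\le2n$.

**2. Decomposing the potential.** Fix $\omega$, which is independent of $A$. For a $k$-tuple $I$, let
$$f_k(I)=\sum_{J\subseteq I}(-1)^{k-|J|}\,\Psi(Y\uplus J).$$
This agrees with the earlier definitions of $f_0$ and $f_1$. By inclusion–exclusion,
$$\Psi(Y\uplus A)=f_0+\sum_{k\ge1}H_k,\qquad H_k=\sum_{I\subseteq A,\ |I|=k}f_k(I).$$
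For $k\ge1$, the function $f_k$ has $Q$-mean zero in each argument. Apply the same expansion to $N-|Y|$ independent samples from $Q$. Orthogonality gives
$$\sum_k\binom{N-|Y|}{k}\|f_k\|^2\le e^{2\kappa}.$$
Since $N-|Y|\ge N/2$, it follows that for $k\le n+1\le N/4$,
$$\|f_k\|^2\le e^{2\kappa}\,k!\,(4/N)^k.\tag{4}$$
Together with (3), this yields
$$(\mathbb EH_k^2)^{1/2}\le e^\kappa\big(4\sqrt\rho\,\mu/\sqrt N\big)^k.\tag{5}$$

**3. Proof of (i).** Put $\theta=(1-e^{-s\,v(A)})/s$. Since $s|A|\le1$, we have $|\theta|\le2|A|$ and $|\theta-v(A)|\le s|A|^2$. By (1),
$$\frac{M_\omega(\emptyset)-M_\omega(A)}s=f_0\,v(A)-\frac{H_1+H_2}s+e_\omega(A),$$
where
$$e_\omega(A)=f_0\,(\theta-v(A))+\theta\sum_{k\ge1}H_k-\frac1s\sum_{k\ge3}H_k .$$
By (5) and $n\le\mu^2$, the $L^2$ norm of $e_\omega(A)$ over $A$ is
$$O\big(n^2/N+n\mu/\sqrt N+\mu^3/\sqrt N\big)=O(\mu^3/\sqrt N),$$
uniformly in $\omega$. Define
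$$\alpha_j(x)=\mathbb E_\omega\big[v_j\,(f_0\,v(x)-f_1(x)/s)\big],\qquad\gamma_j(x,y)=-\mathbb E_\omega\big[v_j\,f_2(x,y)\big]/s .$$
Then $r_j(A)=\mathbb E_\omega[v_j\,e_\omega(A)]$, so $\|r(A)\|_\infty^2\le\mathbb E_\omega e_\omega(A)^2$. This proves (i). The function $\gamma$ is symmetric and centered because $f_2$ is.

**4. Proof of (ii) and (iv).** The signs $v_j$ are orthonormal functions of $\omega$. Bessel's inequality and (4) give
$$\mathbb E\|\gamma(x,y)\|_2^2\le\mathbb E_\omega\|f_2\|^2/s^2=O(1).$$
Part (iv) follows from (3), applied once with $k=2$ and values in $\mathbb R^R$, and once with $k=1$ and values in $L^2(Q;\mathbb R^R)$.

For $\alpha$, put $\zeta=f_0v(x)-f_1(x)/s$. Then $|\zeta|=O(N)$ always, and $\mathbb E_x\mathbb E_\omega|\zeta|=O(1)$ by Lemma 4. For a unit vector $a$, we have $\Pr[|\langle a,v\rangle|>t]\le2e^{-t^2/2}$. With $\tau=2\sqrt{\ln N}$,
$$\langle a,\alpha(x)\rangle=\mathbb E_\omega[\langle a,v\rangle\,\zeta]\le\tau\,\mathbb E_\omega|\zeta|+O(N)\,\mathbb E(|\langle a,v\rangle|-\tau)_+\le\tau\,\mathbb E_\omega|\zeta|+O(1/N).$$
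Maximize over $a$ and average over $x$. Since $\ln N=O(\log R)$, this proves (ii).

**5. Proof of (iii).** Since $v(x)^2=1$, Lemma 4 gives
$$\alpha_{j(x)}(x)\ge\tfrac14-\mathbb E_\omega|f_1(x)|/s .$$
The subtracted term has mean at most $12/(sN)=12/\kappa$ over $x\sim Q$. By Markov's inequality, it exceeds $1/8$ with probability at most $96/\kappa$. ∎
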